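\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Approximate Synthesis of Stochastic Flow Networks from Algebraic and Transcendental Splitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic flow network routes a token at random through splitters until it reaches an output. Fix a finite set of splitters whose probabilities are known exactly. We ask how many splitters are needed to approximate, within $2^{-n}$, a distribution on a fixed number $m$ of outputs whose probabilities are bounded away from zero. With fair splitters the answer has order $n$. We prove that the worst-case size has order $n$ if and only if all the splitter probabilities are algebraic. For a single two-way splitter of any probability $p$, we determine the size up to a constant factor: it is $n/\log n+n/\tau_p(n)$, where $\tau_p(n)$ measures the simplest nonzero integer polynomial whose value at $p$ is within $2^{-n}$ of zero. If some probability in the set satisfies $\tau_p(n)/\log n\to\infty$, the size is asymptotic to $(m-1)n/((r-1)\log_2 n)$, where $r$ is the largest number of outgoing edges of a splitter. This condition holds for $1/e$, $\pi/4$, $\ln 2$, and all $p$ outside a set of Hausdorff dimension zero. The lower bounds hold for almost every target, and the constructions have bounded expected latency.
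\end{abstract}

\section{Introduction}

Von Neumann \cite{Neumann} showed how to obtain fair bits from a biased coin. Knuth and Yao \cite{KY} showed how to turn fair bits into any discrete distribution with the least expected number of tosses, and Han and Hoshi \cite{HH} treated biased sources. Later work restricted the machine that performs the conversion. Mossel and Peres \cite{MP} characterized what a finite automaton can simulate from a coin of unknown bias. Saad et al.\ \cite{Saad} found the best approximation to a distribution that a sampler of limited precision can produce from fair bits.

Another line of work asks for the smallest device that produces a distribution from given random components. The devices studied include sequential machines \cite{Gill}, switching circuits \cite{WB} and combinational logic \cite{Qian}. For an arbitrary finite set of random switches, Zhou, Loh and Bruck \cite{ZLB} obtained an approximation error that decreases exponentially with the circuit size. Zhou, Chen and Bruck \cite{ZCB} introduced stochastic flow networks, in which a token moves through a directed graph of splitters, and asked for the smallest network over a given finite set of splitters. They proved that $N$ fair splitters realize precisely the fractions in $[0,1]$ with denominator at most $2^N$. They worked with fair splitters because three copies of any two-way splitter implement a fair one. They left two directions open: approximating a target, and using splitters that are not fair.

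We study these two directions together. The constructions of \cite{ZCB} reach accuracy $2^{-n}$ with $O(n)$ splitters from any fixed set, and we know of no earlier bound of smaller order. We show that passing to fair splitters loses only a constant factor when all the given probabilities are algebraic, and loses an unbounded factor in every other case.

Let $S$ be a finite nonempty set of splitters. Each splitter has at least two outgoing edges, all with positive probability. We call these numbers the \emph{probabilities of $S$}, and we let $r$ be the largest number of outgoing edges. A network consists of copies of these splitters, and its \emph{size} is the number of copies. As in \cite{ZCB}, edges may merge freely and may form cycles. The token must reach an output with probability one, and the \emph{latency} is the number of splitters it passes.

Fix $m\geq2$ and $0<\delta<1/m$. The targets are the distributions in
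$$\Delta=\Big\{(q_1,\ldots,q_m):\ \sum_k q_k=1,\ \text{all } q_k\geq\delta\Big\},$$
with Lebesgue measure on $(q_1,\ldots,q_{m-1})$. Let $N_S(q,n)$ be the least size of a network whose output probabilities are each within $2^{-n}$ of those of $q$, and put
$$N_S(n)=\max_{q\in\Delta}N_S(q,n).$$
We write $N_p$ when $S$ consists of one $p$-splitter, which has two edges with probabilities $p$ and $1-p$. The base of $\log$ is $2$. The \emph{weight} of a nonzero polynomial $P\in\ZZ[X]$ is
$$w(P)=\deg P+\log\|P\|_1,$$
where $\|P\|_1$ is the sum of the absolute values of its coefficients. For $n\geq 1$, define
$$\tau_p(n)=\min\{w(P):\ P\neq0,\ |P(p)|\leq2^{-n}\}.$$

Our contributions, for fixed $S,m,\delta$ and $n\to\infty$, are as follows.
\begin{enumerate}
\item \emph{The optimal order for every $p$-splitter:} For every $p\in(0,1)$,
$$N_p(n)=\Theta\Big(\frac{n}{\log n}+\frac{n}{\tau_p(n)}\Big).$$
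\item \emph{A dichotomy for every set of splitters:} If all probabilities of $S$ are algebraic, then $N_S(n)=\Theta(n)$. Otherwise $N_S(n)=o(n)$.
\item \emph{The exact leading term:} If some probability $p$ of $S$ satisfies $\tau_p(n)/\log n\to\infty$, then
$$N_S(n)=(1+o(1))\,\frac{m-1}{r-1}\cdot\frac{n}{\log n}.$$
The condition holds for $1/e$, $\pi/4$ and $\ln2$, and it fails only on a set of Hausdorff dimension zero.
\item \emph{Typical targets and latency:} The same estimates hold for $N_S(q,n)$ for almost every $q\in\Delta$. The upper bounds are attained by networks of bounded expected latency.
\end{enumerate}
For example, $N$ splitters of probability $1/e$ approximate every probability in $[\delta,1-\delta]$ within $N^{-(1-o(1))N}$. With $N$ fair splitters, the worst-case error is $2^{-\Theta(N)}$.

The proofs use several classical ideas. The counting bound follows Shannon \cite{Shannon}. A shared table of short blocks appears in Brauer's addition chains \cite{Brauer} and in Lupanov's circuits \cite{Lupanov}. Gashkov \cite{Gashkov} studied the corresponding approximation problem for arithmetic circuits. Such circuits can multiply two computed numbers, whereas a splitter can only average with fixed coefficients. We therefore need to write every target, to $n$ bits, as an integer polynomial in $p$ with small degree, short coefficients, and little more than $n$ coefficient bits in total. We obtain this from lattice duality, Pisot's recurrence argument \cite{Pisot}, and the Hankel matrix method of Davenport and Schmidt \cite{DS}. For inhomogeneous approximation by polynomials of fixed degree, see Bugeaud and Laurent \cite{BL}. Here the degree must grow with $n$, and $p$ is arbitrary.

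Section \ref{sec_pre} collects the tools. Section \ref{sec_lower} proves the lower bounds. Section \ref{sec_exp} finds the polynomial expansions, and Section \ref{sec_con} turns them into networks. Section \ref{sec_dist} derives the main results, and Section \ref{sec_end} discusses their limits. Two lemmas are proved in the appendix.

\section{Preliminaries}
\label{sec_pre}

In this section, we describe some elementary networks and recall facts about Markov chains, polynomials and lattices. Implied constants may depend on $S$, $m$ and $\delta$. We let $\rho\leq\frac12$ be the smallest probability of $S$.

\subsection{Fair Splitters and Chains}

If $p$ is a probability of $S$, merging the other edges of its splitter gives a $p$-splitter. Von Neumann's network \cite{Neumann,ZCB} makes a fair splitter from three $p$-splitters, with expected latency $1/(p(1-p))$. We may thus use fair splitters at a cost of three each.

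A \emph{chain} is a sequence of splitters in which each one, except the last, has one edge leading to the next. All other edges are \emph{exits}. At each step a token exits with probability at least $\rho$. Hence the expected latency of a chain is bounded in terms of $S$ alone, even when its fair splitters are implemented as above. A chain of $k$ fair splitters realizes every probability $a/2^k$ \cite[Theorem 1]{ZCB}.

\subsection{Absorbing Markov Chains}

We always delete the splitters that the token cannot reach. Suppose that $N$ remain and that the input leads to the first. Let $Q$ be the matrix of transition probabilities between splitters, and let $R$ be the matrix from splitters to outputs. The output distribution is the first row of $(I-Q)^{-1}R$. By Cramer's rule, the first output has probability
\begin{equation}\label{eq_cramer}
A/B,\qquad B=\det(I-Q),
\end{equation}
where $A$ is the determinant of $I-Q$ with its first column replaced by the first column of $R$. For $N=0$, we take $B=1$ and $A\in\{0,1\}$.

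The directed matrix-tree theorem \cite{Chaiken} expresses $B$ as a sum over all ways to choose one outgoing edge of each splitter without forming a cycle. Each term is the product of the chosen probabilities. Such a choice exists, since every splitter can reach an output. Therefore
\begin{equation}\label{eq_B}
B\geq\rho^N.
\end{equation}

\subsection{Polynomials and Lattices}

The weight satisfies $w(PF)\leq w(P)+w(F)$. The function $\tau_p$ is nondecreasing and at least $1$. Only finitely many polynomials have weight below a given bound. So $\tau_p$ is bounded if $p$ is algebraic, and it tends to infinity otherwise. For large $n$,
\begin{equation}\label{eq_dir}
\tau_p(n)\leq3\sqrt n.
\end{equation}
To see this, put $k=\lceil\sqrt n\rceil\geq3$. There are $2^{k(k+2)}$ polynomials of degree at most $k+1$ with coefficients in $\{0,\ldots,2^k-1\}$. Their values at $p$ lie in $[0,(k+2)2^k)$, so two of them differ by at most $2^{-k^2}$. The difference of these polynomials has weight at most $2k+1+\log(k+2)$.

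The Mahler measure of a nonzero polynomial $P=a\prod_i(X-\alpha_i)$ is $M(P)=|a|\prod_i\max(1,|\alpha_i|)$. It is multiplicative, it is at least $1$ if $P$ is monic or has integer coefficients, and
\begin{equation}\label{eq_mahler}
M(P)\leq\|P\|_2\leq\|P\|_1\leq2^{\deg P}M(P).
\end{equation}

The determinant of a lattice is the volume of a fundamental domain in its span. We use three standard facts.
\begin{enumerate}
\item[L1)] For a full-rank lattice in $\RR^d$, the product of the successive minima in the maximum norm is at most the determinant (Minkowski's second theorem \cite{Cassels}).
\item[L2)] If the dual of a full-rank lattice $\Lambda\subset\RR^d$ has no nonzero vector of Euclidean length at most $1$, then $\Lambda$ contains $d$ independent vectors of length at most $d$ (Banaszczyk \cite{Banaszczyk}).
\item[L3)] Suppose that $\Gamma\subset\ZZ^D$ contains all integer points of its span. Then $\ZZ^D\cap\Gamma^\perp$ has determinant $\det\Gamma$, and the orthogonal projection of $\ZZ^D$ onto $\Gamma^\perp$ is a lattice of determinant $1/\det\Gamma$ \cite[Chapter 1]{Martinet}.
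\end{enumerate}

Let $G\in\ZZ[X]$ be primitive, meaning that its coefficients have no common factor, and let $g=\deg G<D$. Let $\Gamma(G,D)\subset\ZZ^D$ consist of the coefficient vectors of the multiples of $G$ of degree less than $D$. By Gauss's lemma, L3 applies to it. Moreover,
\begin{equation}\label{eq_gamma}
M(G)^{D-g}\leq\det\Gamma(G,D)\leq\|G\|_1^{D-g}.
\end{equation}
Indeed, apply Gram--Schmidt orthogonalization to the basis $G,XG,\ldots,X^{D-g-1}G$. Each resulting vector is $FG$ for a monic real polynomial $F$. Its length is at least $M(G)$ by \eqref{eq_mahler}, and at most $\|G\|_2$.

\section{Limits on Expressibility}
\label{sec_lower}

We prove two lower bounds. The first counts networks. The second shows that many networks have nearly the same output when a small polynomial nearly vanishes at $p$.

\subsection{Arbitrary Splitters}

\begin{Theorem}\label{thm_count}
For every $S$, every $\eta\in(0,1)$ and all large $n$, the targets $q\in\Delta$ with
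$$N_S(q,n)\leq(1-\eta)\,\frac{m-1}{r-1}\cdot\frac{n}{\log n}$$
have measure at most $2^{-\eta n/2}$.
\end{Theorem}

\begin{proof}
Number the $N\geq1$ splitters of a network in breadth-first order from the input. Record the type of each splitter and which of its edges discover a new splitter. This determines the heads of $N-1$ edges. At most $(r-1)N+1$ edges remain. Hence there are at most
$$|S|^N\,2^{rN}(N+m)^{(r-1)N+1}$$
networks of size $N$. The sizes in the theorem give at most $2^{(1-\eta)(m-1)n+o(n)}$ networks in total. Each approximates a set of targets of measure at most $2^{(m-1)(1-n)}$. Multiplying gives the result.
\end{proof}

\subsection{Algebraic and Nearly Algebraic Splitters}

\begin{Theorem}\label{thm_arith}
In each of the following cases, there is a constant $c>0$ such that the stated set has measure at most $2^{-n/2}$ for all large $n$.
\begin{enumerate}
\item[a)] For any $p\in(0,1)$, the set of $q\in\Delta$ with $N_p(q,n)\leq cn/\tau_p(n)$.
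\item[b)] For any $S$ whose probabilities are all algebraic, the set of $q\in\Delta$ with $N_S(q,n)\leq cn$.
\end{enumerate}
\end{Theorem}

\begin{proof}
a) Write $\tau=\tau_p(n)$ and $N=\lfloor cn/\tau\rfloor$. Let $P$ attain the minimum that defines $\tau$. It is primitive, by minimality, and its degree $g$ satisfies $1\leq g\leq\tau$.

Take a network of size at most $N$, and replace its edge probabilities $p$ and $1-p$ by $X$ and $1-X$. The determinants in \eqref{eq_cramer} become integer polynomials $A,B$ of degree at most $N$. In each row of either determinant, the norms $\|\cdot\|_1$ of the entries sum to at most $4$. Thus $\|A\|_1,\|B\|_1\leq4^N$.

We count these polynomials modulo $\Gamma=\Gamma(P,N+g+1)$. Two of them are congruent exactly when they have the same projection onto $\Gamma^\perp$. By L3 and \eqref{eq_gamma}, the projected lattice has rank $g$ and determinant at least $2^{-\tau(N+1)}$. It is spanned by vectors of length at most $1$, so its Voronoi cells have radius at most $g/2$. The cells of its points of length at most $4^N$ therefore fit in a cube of side $2\cdot4^N+g$. Using \eqref{eq_dir}, the number of classes is at most
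$$(2\cdot4^N+g)^g\,2^{\tau(N+1)}\leq2^{3N\tau+o(n)}.$$

Suppose that two networks give pairs $(A,B)$ and $(A',B')$ that are congruent in both entries. Then $A-A'=PF$ with $F\in\ZZ[X]$ of degree at most $N$. If $F\neq0$, then $M(F)\leq M(A-A')\leq2\cdot4^N$, so $\|F\|_1\leq2\cdot8^N$. Consequently,
$$|A(p)-A'(p)|\leq2\cdot8^N2^{-n},$$
and the same holds for $B-B'$. Since $0\leq A'(p)/B'(p)\leq1$, inequality \eqref{eq_B} gives
$$\left|\frac{A(p)}{B(p)}-\frac{A'(p)}{B'(p)}\right|\leq4(8/\rho)^N2^{-n}.$$

It follows that the values of $q_1$ that can be approximated lie in $2^{6N\tau+o(n)}$ intervals of length $6(8/\rho)^N2^{-n}$. With $c=1/(27+3\log(1/\rho))$, their total length is at most $2^{-2n/3+o(n)}$.

b) Take a number field containing the probabilities of $S$, and a positive integer $a$ whose product with each of them is an algebraic integer. For a network of size at most $N=\lfloor cn\rfloor$, the numbers $a^NA$ and $a^NB$ are algebraic integers in this field. Expanding the determinants shows that all their conjugates have absolute value $2^{O(N)}$. The ring of integers is a lattice of fixed rank under its embeddings, so there are $2^{O(N)}$ such numbers. Thus $A/B$ takes $2^{O(N)}$ values. The approximable targets have measure at most $2^{O(N)-n}$, and it suffices to take $c$ small.
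\end{proof}

The measures in both theorems are summable in $n$. By the Borel--Cantelli lemma, almost every $q\in\Delta$ lies in only finitely many of these sets. The corresponding lower bounds therefore hold for $N_S(q,n)$ for almost every $q$ and all large $n$. In particular, they hold for $N_S(n)$.

\section{Short Expansions in Powers of $p$}
\label{sec_exp}

A binary expansion with $n$ digits contains a term of order $2^{-n}$, and a path with such a small probability has $\Omega(n)$ edges. In this section, we replace it by an expansion in the numbers $2^ip^j$ with $i,j=O(n/\tau_p(n))$.

Let $n$ be large, and put
$$t=\lceil\tau_p(n+2)\rceil,\qquad K=\lceil100n/t\rceil.$$
Throughout this section we assume $t\geq100$. Smaller $t$ will be handled by ordinary binary expansions. By \eqref{eq_dir}, we have $t\leq4\sqrt n$, and hence
\begin{equation}\label{eq_K}
6t\leq25\sqrt n\leq K\leq n.
\end{equation}
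Define a nonincreasing sequence by
$$h_j=\begin{cases}K,&0\leq j\leq2t,\\ t+2,&2t<j\leq K.\end{cases}$$
It satisfies
\begin{equation}\label{eq_h}
\sum_{j=0}^Kh_j\leq4tK\leq500n.
\end{equation}

The proof has two parts. Lemma \ref{lem_dual} in the appendix implies that about $h_j$ bits for the coefficient of $p^j$ suffice for every target. Lemma \ref{lem_box} then removes the redundant bits.

\begin{Theorem}\label{thm_exp}
Let $p\in(0,1)$, let $n$ be large with $t\geq100$, and let $u\geq2$ be an integer. There are nonnegative integers $b_0,\ldots,b_K$ with $b_0\geq K$ and
\begin{align}
b_j&\leq h_j+O(\log n),\label{eq_bj}\\
\sum_{j=0}^Kb_j&\leq\Big(1+\frac{500}{u}\Big)n+O(uK\log n),\label{eq_bsum}
\end{align}
such that for every $z\in[-1,1]$ there are integers $c_j$ with $|c_j|<2^{b_j}$ and
\begin{equation}\label{eq_approx}
\Big|z-\sum_{j=0}^Kc_jp^j\Big|\leq(K+1)^4\,2^{-n}.
\end{equation}
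The implied constants are absolute.
\end{Theorem}

\begin{proof}
Put $d=K+1$ and $H=h_1+\cdots+h_K$. Let $\Lambda\subset\RR^d$ be the lattice of vectors
$$\Big(2^n\sum_{j=0}^Kc_jp^j,\ 2^{-h_1}c_1,\ \ldots,\ 2^{-h_K}c_K\Big),\qquad c\in\ZZ^d.$$
Its determinant is $2^{n-H}$, and its nonzero vectors have maximum norm at least $2^{-K}$. Its dual consists of the vectors
$$\big(2^{-n}a_0,\ 2^{h_1}(a_1-a_0p),\ \ldots,\ 2^{h_K}(a_K-a_0p^K)\big)$$
with $a\in\ZZ^d$, because the inner product of the two displayed vectors is $\sum_ja_jc_j$.

By Lemma \ref{lem_dual}, every nonzero dual vector has maximum norm greater than $1$. By L2, the lattice $\Lambda$ has $d$ independent vectors of length at most $d$. Lemma \ref{lem_box} now gives numbers $s_0,\ldots,s_K\in[2^{-K},d^4]$ such that the translates by $\Lambda$ of the box $\prod_j[-s_j,s_j]$ cover $\RR^d$, and
\begin{equation}\label{eq_s}
\sum_{j=0}^K\log s_j\leq(u+3)d\log d+\Big(1-\frac1u\Big)(n-H).
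\end{equation}

For $j\geq1$, coordinate $j$ of a lattice vector is a multiple of $2^{-h_j}$. The covering property thus forces $s_j\geq2^{-h_j-1}$. Define
$$b_j=\lfloor h_j+\log s_j\rfloor+1\quad(j\geq1),\qquad b_0=K+\lceil5\log d\rceil.$$
These integers are nonnegative and satisfy \eqref{eq_bj}. From \eqref{eq_s} and $\log s_0\geq-K$, we obtain
$$\sum_{j=1}^Kb_j\leq n+\frac Hu+2K+(u+3)d\log d.$$
Together with \eqref{eq_h}, this proves \eqref{eq_bsum}.

Finally, apply the covering property to the point $(2^nz,0,\ldots,0)$. It gives $c\in\ZZ^d$ satisfying \eqref{eq_approx}, with $|c_j|\leq2^{h_j}s_j<2^{b_j}$ for $j\geq1$. Then \eqref{eq_approx} yields $|c_0|\leq2+Kd^42^K<2^{b_0}$.
\end{proof}

\section{The Construction and Its Expected Latency}
\label{sec_con}

We now build a network with two outputs. Nearly all the information about the target is stored in the heads of edges that point into a shared table. Each such edge carries about $\log n$ bits.

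\begin{Theorem}\label{thm_con}
Let $p$ be any probability of $S$, and let $\eta>0$. There is a constant $C=C(S,\delta,\eta)$ such that, for all large $n$, every probability $x\in[\delta,1-\delta]$ is approximated within $2^{-n}$ by a network of size at most
$$(1+\eta)\frac{n}{(r-1)\log n}+C\,\frac{n}{\tau_p(n)}.$$
The expected latency is bounded by a constant depending only on $S$.
\end{Theorem}

\begin{proof}
If $t<100$, use a chain of $n$ fair splitters. Its size is $3n\leq300n/\tau_p(n)$. Assume from now on that $t\geq100$. Fix an integer $u\geq2$ with $1000/u<\eta$, and take the integers $b_j$ from Theorem \ref{thm_exp}. In this proof, the implied constants in size estimates may also depend on $u$.

Define the \emph{value} of a position in the network as the probability of reaching the first output from there, minus the probability of reaching the second. The value at a splitter is the weighted average of the values at the heads of its edges. Let $Z$ be a fair splitter connected to the two outputs; it has value $0$. Any multiple of $2^{-k}$ in $[-1,1]$ is the value of a chain of $k+1$ fair splitters.

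Let $T$ be a chain of $u$ copies of a splitter with $r$ edges. It has $U=u(r-1)+1$ exits. Let their probabilities be $\sigma_0,\ldots,\sigma_{U-1}$, and let $\sigma$ be their product. Put
\begin{gather*}
\ell=\lfloor\log n-3\log\log n\rfloor,\qquad W=\ell U,\\
L=\Big\lceil\max_j b_j/W\Big\rceil,\qquad\gamma=(1-p)\,\sigma\,2^{-W(L+1)}.
\end{gather*}
By \eqref{eq_K}, \eqref{eq_bj} and $b_0\geq K$, we have $K\leq WL=O(K)$. Hence
\begin{equation}\label{eq_small}
\gamma\leq(K+1)^{-4},\qquad\log(1/\gamma)=O(K).
\end{equation}
Steps 1--4 produce the value $\gamma\sum_jc_jp^j$ for any integers $c_j$ with $|c_j|<2^{b_j}$. Step 5 chooses these integers.

\emph{1) The table.} For every $0\leq k<U$ and every integer $a$ with $|a|<2^\ell$, we build an entry $(k,a)$ with value
$$\frac{\sigma}{\sigma_k}\,a\,2^{\ell k-W}.$$
A chain of $W+1$ fair splitters gives the value $a2^{\ell k-W}$. The factor $\sigma/\sigma_k$ is a product of at most $uU$ probabilities of $S$. We obtain it by placing in front a chain of at most $uU$ splitters, whose other exits all lead to $Z$. The table has size $O(\ell2^\ell)=O(n/\log^2n)$.

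\emph{2) The blocks.} Expanding $|c_j|$ in base $2^W$ and restoring the sign gives
$$c_j=\sum_{i=0}^{L-1}c_{ij}2^{Wi},\qquad|c_{ij}|<2^W,$$
where $c_{ij}=0$ if $Wi\geq b_j$. For each pair $(i,j)$ with $Wi<b_j$, write in the same way $c_{ij}=\sum_{k<U}a_k2^{\ell k}$ with $|a_k|<2^\ell$. Block $(i,j)$ is a copy of $T$ whose exit $k$ leads to the table entry $(k,a_k)$. The factors $\sigma_k$ cancel, so its value is $\sigma c_{ij}2^{-W}$. The blocks have total size
\begin{equation}\label{eq_blocks}
u\sum_j\Big\lceil\frac{b_j}{W}\Big\rceil\leq\Big(1+\frac{500}{u}\Big)\frac{n}{(r-1)\ell}+O(K),
\end{equation}
by \eqref{eq_bsum} and $u/U\leq1/(r-1)$.

\emph{3) The rows.} For $0\leq i<L$, let $J_i$ be the largest $j$ with $b_j>Wi$. Row $i$ is a chain of $p$-splitters at positions $0,\ldots,J_i$, each passing the token on with probability $p$. The edge of probability $1-p$ at position $j$ leads to block $(i,j)$, if this block exists. All other exits lead to $Z$. The value of the row is
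$$(1-p)\,\sigma\,2^{-W}\sum_jc_{ij}p^j.$$
If row $i$ contains position $j$, then \eqref{eq_bj} and the monotonicity of $h_j$ give
$$Wi<b_{J_i}\leq h_j+O(\log n).$$
So position $j$ occurs in at most $h_j/W+O(1)$ rows. By \eqref{eq_h}, the rows have total size at most
\begin{equation}\label{eq_rows}
\frac{500}{u}\cdot\frac{n}{(r-1)\ell}+O(K).
\end{equation}

\emph{4) The selector.} Take a chain of $WL=O(K)$ fair splitters. For each $i$, connect an exit of probability $2^{-W(L-i)}$ to row $i$. Connect all other exits to $Z$. The value of this chain is $\gamma\sum_jc_jp^j$.

\emph{5) The input.} The desired value is $v=2x-1$. Let $\kappa$ be the largest power of $2$ that is at most $\delta$. Then $v/(1-\kappa)\in[-1,1]$. By \eqref{eq_small}, there is a chain of $O(K)$ fair splitters whose value $v_0$ is within $\kappa\gamma$ of $v/(1-\kappa)$. Thus
$$z=\frac{v-(1-\kappa)v_0}{\kappa\gamma}\in[-1,1].$$
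Choose the $c_j$ for this $z$ by Theorem \ref{thm_exp}. At the input, a chain of $\log(1/\kappa)$ fair splitters sends the token to the selector with probability $\kappa$, and to the chain of value $v_0$ otherwise. By \eqref{eq_approx} and \eqref{eq_small}, the value of the network differs from $v$ by
$$\kappa\gamma\Big|z-\sum_jc_jp^j\Big|\leq2^{-n}.$$
The error in each output probability is half of this.

Adding \eqref{eq_blocks}, \eqref{eq_rows} and the remaining parts bounds the size by
$$\Big(1+\frac{1000}{u}+o(1)\Big)\frac{n}{(r-1)\log n}+O(K).$$
Since $K=O(n/\tau_p(n))$, this is the required bound.

A token traverses at most six chains: the input chain, the selector, one row, one block, and the two chains of a table entry. It may also pass through $Z$ once. Each of these parts has expected latency bounded in terms of $S$ alone.
\end{proof}

\section{Optimal Size for Distributions}
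\label{sec_dist}

In this section, we pass from two outputs to $m$ outputs and match the lower bounds.

Given $q\in\Delta$, put $x_k=q_k/(q_k+\cdots+q_m)$ for $1\leq k<m$. These numbers lie in $[\delta,1-\delta]$. Connect $m-1$ networks in series. The $k$th sends the token to output $k$ with probability approximately $x_k$, and passes it on otherwise. A token passed on by all of them goes to output $m$.

Build each network by Theorem \ref{thm_con}, with $n+\lceil\log m\rceil$ in place of $n$. Coupling each stage with the exact one shows that every output probability has error at most $2^{-n}$. Hence, for every probability $p$ of $S$, every $\eta>0$ and all large $n$,
\begin{equation}\label{eq_upper}
N_S(n)\leq(1+\eta)\,\frac{m-1}{r-1}\cdot\frac{n}{\log n}+C'\frac{n}{\tau_p(n)},
\end{equation}
where $C'=C'(S,m,\delta,\eta)$. The expected latency is bounded in terms of $S$ and $m$, independently of $\eta$.

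\subsection{A Single Two-Way Splitter}

\begin{Theorem}\label{thm_single}
Fix $m\geq2$, $0<\delta<1/m$ and any $p\in(0,1)$. As $n\to\infty$,
$$N_p(n)=\Theta\Big(\frac{n}{\log n}+\frac{n}{\tau_p(n)}\Big).$$
The same holds for $N_p(q,n)$ for almost every $q\in\Delta$. The upper bound is attained with bounded expected latency.
\end{Theorem}

\begin{proof}
The upper bound is \eqref{eq_upper}. Theorems \ref{thm_count} and \ref{thm_arith}a), with the remark that follows them, give the two terms of the lower bound.
\end{proof}

\subsection{An Arbitrary Set of Splitters}

\begin{Theorem}\label{thm_set}
Fix $m\geq2$, $0<\delta<1/m$ and a finite nonempty set $S$ of splitters.
\begin{enumerate}
\item[a)] If all probabilities of $S$ are algebraic, then $N_S(n)=\Theta(n)$.
\item[b)] If some probability of $S$ is transcendental, then $N_S(n)=o(n)$.
\item[c)] If some probability $p$ of $S$ satisfies $\tau_p(n)/\log n\to\infty$, then
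$$N_S(n)=(1+o(1))\,\frac{m-1}{r-1}\cdot\frac{n}{\log n}.$$
\end{enumerate}
Each statement also holds for $N_S(q,n)$ for almost every $q\in\Delta$. Each upper bound is attained with bounded expected latency.
\end{Theorem}

\begin{proof}
Part a) follows from \eqref{eq_upper} and Theorem \ref{thm_arith}b). For b), apply \eqref{eq_upper} to a transcendental $p$, for which $\tau_p(n)\to\infty$. In c), the last term of \eqref{eq_upper} is $o(n/\log n)$ for every fixed $\eta$. Letting $\eta$ tend to zero sufficiently slowly gives the upper bound and leaves the latency bound unchanged. Theorem \ref{thm_count}, applied with $\eta=\frac12,\frac13,\ldots$, gives the lower bound.
\end{proof}

\subsection{Comparison of Splitters}

The next theorem shows that the condition in part c) holds very widely. It also shows that no single rate can replace $o(n)$ in part b). Table \ref{table_cmp} summarizes the results.

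\begin{Theorem}\label{thm_ex}
\begin{enumerate}
\item[a)] For $p\in\{1/e,\pi/4,\ln2\}$, we have $\tau_p(n)=\Omega(n^{1/3})$.
\item[b)] For all $p\in(0,1)$ outside a set of Hausdorff dimension zero, $\tau_p(n)>n^{1/4}$ for all large $n$.
\item[c)] For every function $f(n)\to\infty$, there is a transcendental $p\in(0,1)$ with $N_p(n)\geq n/f(n)$ for infinitely many $n$.
\end{enumerate}
\end{Theorem}

\begin{proof}
a) The transcendence measures of Nesterenko and Waldschmidt \cite[Theorems 2--4]{NW} imply that there is an absolute constant $C$ with
$$|P(\xi)|\geq2^{-Cw(P)^3}$$
for $\xi\in\{e,\pi,\ln2\}$ and every nonzero $P\in\ZZ[X]$. If $g=\deg P$, the integer polynomials $X^gP(1/X)$ and $4^gP(X/4)$ have weight at most $3w(P)$. So the same inequality holds at $1/e$ and $\pi/4$, with a larger $C$.

b) If $\tau_p(n)\leq n^{1/4}$, then $p$ is within $2^{-n^{3/4}}$ of a root of an integer polynomial of weight at most $n^{1/4}$. There are $2^{O(\sqrt n)}$ such roots. The series $\sum_n2^{O(\sqrt n)}2^{-sn^{3/4}}$ converges for every $s>0$. Hence the set of $p$ for which this happens infinitely often has Hausdorff dimension zero.

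c) Let $p=\sum_{k\geq1}2^{-n_k}$, where $n_1=1$ and $n_{k+1}>(k+1)n_k$. This is a Liouville number, so it is transcendental. Write its $k$th partial sum as $a/2^{n_k}$. The polynomial $2^{n_k}X-a$ shows that $\tau_p(n)\leq n_k+2$ for $n=n_{k+1}-n_k-1$. Choose $n_{k+1}$ so large that $f(n)\geq k(n_k+2)$. For large $k$, Theorem \ref{thm_arith}a) gives $N_p(n)\geq ckn/f(n)\geq n/f(n)$.
\end{proof}

\begin{table*}
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|l|c|c|}
\hline
Available splitters & Size using fair splitters as in \cite{ZCB} & Optimal size\\
\hline
One $p$-splitter, for any $p$ & $\Theta(n)$ & $\Theta(n/\log n+n/\tau_p(n))$\\
\hline
All probabilities algebraic & $\Theta(n)$ & $\Theta(n)$\\
\hline
Some probability transcendental & $\Theta(n)$ & $o(n)$\\
\hline
Some probability with $\tau_p(n)/\log n\to\infty$, such as $1/e$ & $\Theta(n)$ & $(1+o(1))\frac{(m-1)n}{(r-1)\log n}$\\
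\hline
\end{tabular}
\caption{Worst-case size for accuracy $2^{-n}$ on $\Delta$, with $S$, $m$ and $\delta$ fixed.}
\label{table_cmp}
\end{table*}

\section{Concluding Remarks}
\label{sec_end}

The size needed to approximate a distribution depends on the arithmetic of the splitter probabilities. Each splitter from a fixed algebraic set contributes a bounded number of bits of accuracy. For almost every $p$, each of $N$ copies of the $p$-splitter contributes about $\log N$ bits, which is all that the wiring can encode.

Two assumptions are needed for this gain. First, the target must stay away from the boundary. A positive output probability of a network of size $N$ is at least $\rho^N$, so approximating $q_1=2^{1-n}$ within $2^{-n}$ takes $\Omega(n)$ splitters for every $S$. Second, the splitter probabilities must be known accurately. A network that works for all $p$ in a fixed interval works for a rational $p$ in that interval, and Theorem \ref{thm_arith}b) then applies.

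Several questions remain. Our proof finds the coefficients $c_j$ by lattice arguments, and we have not shown that they can be computed in polynomial time. We have not determined a leading constant for algebraic splitters. Finally, a general set $S$ may contain a transcendental probability while none of its probabilities satisfies $\tau_p(n)=\Omega(\log n)$. In that case we prove that the size is $\Omega(n/\log n)$ and $o(n)$, but we determine its order only for a single two-way splitter.

\appendix

\begin{Lemma}\label{lem_dual}
Let $p,n,t,K,h_j$ be as in Section \ref{sec_exp}, with $n$ large and $t\geq100$. If integers $a_0,\ldots,a_K$ satisfy
$$|a_0|\leq2^n,\qquad|a_j-a_0p^j|\leq2^{-h_j}\quad(0\leq j\leq K),$$
then they are all zero.
\end{Lemma}

\begin{proof}
If $a_0=0$, then all $a_j=0$. Suppose that $a_0\neq0$, and put $E=K+\log|a_0|$. Then $K\leq E\leq2n$, and $|a_j|\leq2|a_0|$ for all $j$. We will construct a polynomial that contradicts the definition of $t$.

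\emph{1) A recurrence.} Choose a nonzero $P=\sum_iP_iX^i$ with $w(P)\leq t$ and $|P(p)|\leq2^{-n-2}$. Every $h_j$ is at least $t+2$. So for $0\leq j\leq K-\deg P$,
$$\Big|\sum_iP_ia_{i+j}\Big|\leq|a_0P(p)|+\|P\|_1\,2^{-t-2}\leq\frac12.$$
The sum is an integer, so it is zero. Use this recurrence to extend $(a_j)$ to an infinite sequence of rational numbers.

The rational polynomials $F$ with $\sum_iF_ia_{i+j}=0$ for all $j\geq0$ form an ideal. It contains $P$ and does not contain $1$. Let $G$ be a primitive integer polynomial that generates it. Its degree $g$ satisfies $1\leq g\leq t$.

\emph{2) The degree of $G$.} The matrix $(a_{i+j})_{0\leq i,j<g}$ is nonsingular. Otherwise, some nonzero rational $F$ of degree less than $g$ would make the sequence $\sum_iF_ia_{i+j}$ vanish for $0\leq j<g$. This sequence obeys the recurrence $G$, so it would vanish for all $j$, contrary to the choice of $G$.

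Subtract $p$ times row $i-1$ from row $i$, for $i=g-1,\ldots,1$. All indices in the matrix are at most $2t$, so the modified rows have entries of absolute value at most $2^{1-K}$. The determinant is a nonzero integer. Hence
$$1\leq g!\cdot2|a_0|\cdot2^{(1-K)(g-1)}\leq(2g)^g\,2^{E-Kg}.$$
By \eqref{eq_K}, we have $\log(2g)\leq K/2$. Therefore
\begin{equation}\label{eq_deg}
g\leq2E/K.
\end{equation}

\emph{3) The weight of $G$.} Put $D=K-t+1$ and
$$v_i=(a_i,a_{i+1},\ldots,a_{i+D-1}),\qquad0\leq i<g.$$
All these indices are at most $K$, so the $v_i$ are integer vectors. They are independent by Step 2, and they are orthogonal to $\Gamma=\Gamma(G,D)$. They thus generate a sublattice of finite index in $\ZZ^D\cap\Gamma^\perp$. The entries of $v_i-pv_{i-1}$ have absolute value at most $1$. By \eqref{eq_gamma}, L3, Hadamard's inequality and \eqref{eq_deg},
\begin{align*}
M(G)^{D-g}&\leq\|v_0\|_2\prod_{i=1}^{g-1}\|v_i-pv_{i-1}\|_2\\
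&\leq2|a_0|\,K^{g/2}\leq2^{2E}.
\end{align*}
Since $D-g\geq K/2$, we get $\log M(G)\leq4E/K$. By \eqref{eq_mahler} and \eqref{eq_deg},
$$w(G)\leq2g+\log M(G)\leq8E/K.$$

\emph{4) The contradiction.} The relation $\sum_iG_ia_i=0$ gives $|a_0G(p)|\leq\|G\|_1\,2^{-K}$. Hence
$$|G(p)|\leq2^{8E/K-E}\leq2^{-E/2}.$$
Let $k=\lceil2(n+2)/E\rceil$. Then $|G(p)^k|\leq2^{-n-2}$, while
$$w(G^k)\leq\frac{8(2n+4+E)}{K}\leq\frac{32n+32}{K}\leq\frac t2<\tau_p(n+2).$$
This is impossible.
\end{proof}

\begin{Lemma}\label{lem_box}
Let $d\geq5$ and $u\geq2$ be integers, and let $\|\cdot\|$ be the maximum norm on $\RR^d$. Suppose that a lattice $\Lambda\subset\RR^d$ contains $d$ independent vectors of norm at most $d$. Let $\lambda$ be the least norm of a nonzero vector of $\Lambda$. Then there are numbers $s_j\in[\lambda,d^4]$, one for each coordinate, such that
$$\prod_js_j\leq d^{(u+3)d}(\det\Lambda)^{1-1/u}$$
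and the translates by $\Lambda$ of the box $\prod_j[-s_j,s_j]$ cover $\RR^d$.
\end{Lemma}

\begin{proof}
For $k\geq0$, let $V_k$ be the span of the lattice vectors of norm at most $d^{1-uk}$. These spaces decrease from $V_0=\RR^d$ to $\{0\}$. By rounding in a basis of such vectors, every point of $V_k$ is within $d^{2-uk}$ of a lattice vector.

\emph{1) Choice of coordinates.} We construct sets of coordinates $I_0\supseteq I_1\supseteq\cdots$ with $|I_k|=\dim V_k$ and
\begin{equation}\label{eq_restrict}
\|v\|\leq d^k\,\|v|_{I_k}\|\qquad(v\in V_k).
\end{equation}
Let $I_0$ contain all coordinates, and let $I_k$ be empty when $V_k=\{0\}$. For any other $k\geq1$, write a basis of $V_k$ as the columns of a matrix. By \eqref{eq_restrict} for $k-1$, the rows in $I_{k-1}$ have rank $\dim V_k$. Choose $I_k\subseteq I_{k-1}$ to maximize the absolute value of the corresponding square minor. By Cramer's rule, every row in $I_{k-1}$ is a combination of the rows in $I_k$ with coefficients in $[-1,1]$. Thus $\|v|_{I_{k-1}}\|\leq d\,\|v|_{I_k}\|$ on $V_k$, which proves \eqref{eq_restrict}. In particular, restriction to $I_k$ maps $V_k$ bijectively onto $\RR^{I_k}$.

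Let $k_j$ be the largest $k$ with $j\in I_k$, and define
$$s_j=d^{4-(u-1)k_j}.$$
Since $V_{k_j}\neq\{0\}$, we have $\lambda\leq d^{1-uk_j}\leq s_j\leq d^4$.

\emph{2) The product.} Put $\Sigma=\sum_{k\geq1}\dim V_k=\sum_jk_j$. For $1\leq i\leq d$, let $\nu_i$ be the largest $k$ with $\dim V_k\geq i$. Then $\sum_i\nu_i=\Sigma$, and the $i$th successive minimum of $\Lambda$ exceeds $d^{-u(\nu_i+1)}$. By L1, $\det\Lambda\geq d^{-u(\Sigma+d)}$. Therefore
$$\prod_js_j=d^{4d}\big(d^{-u\Sigma}\big)^{1-1/u}\leq d^{(u+3)d}(\det\Lambda)^{1-1/u}.$$

\emph{3) The covering.} Let $x^{(-1)}\in\RR^d$ be arbitrary. For $k=0,1,\ldots$, as long as $V_k\neq\{0\}$, let $v^{(k)}\in V_k$ agree with $x^{(k-1)}$ on $I_k$. Choose $y^{(k)}\in\Lambda$ within $d^{2-uk}$ of $v^{(k)}$, and put $x^{(k)}=x^{(k-1)}-y^{(k)}$. Then
$$\|x^{(k)}|_{I_k}\|\leq d^{2-uk}.$$
For $k\geq1$, this bound at step $k-1$ and \eqref{eq_restrict} give
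$$\|y^{(k)}\|\leq d^k\,d^{2-u(k-1)}+d^{2-uk}\leq2d^{3-(u-1)(k-1)}.$$
Hence coordinate $j$ of the final point has absolute value at most
$$d^{2-uk_j}+\sum_{k>k_j}2d^{3-(u-1)(k-1)}\leq5d^{3-(u-1)k_j}\leq s_j.$$
The final point lies in the box and differs from $x^{(-1)}$ by a lattice vector.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Banaszczyk}
W. Banaszczyk, ``New bounds in some transference theorems in the geometry of numbers,'' \emph{Math. Ann.}, vol. 296, pp. 625--635, 1993.

\bibitem{Brauer}
A. Brauer, ``On addition chains,'' \emph{Bull. Amer. Math. Soc.}, vol. 45, pp. 736--739, 1939.

\bibitem{BL}
Y. Bugeaud and M. Laurent, ``Exponents of inhomogeneous Diophantine approximation,'' arXiv:math/0406065, 2004.

\bibitem{Cassels}
J. W. S. Cassels, \emph{An Introduction to the Geometry of Numbers}, Springer, 1959.

\bibitem{Chaiken}
S. Chaiken, ``A combinatorial proof of the all minors matrix tree theorem,'' \emph{SIAM J. Algebraic Discrete Methods}, vol. 3, pp. 319--329, 1982.

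\bibitem{DS}
H. Davenport and W. M. Schmidt, ``Approximation to real numbers by algebraic integers,'' \emph{Acta Arith.}, vol. 15, pp. 393--416, 1969.

\bibitem{Gashkov}
S. B. Gashkov, ``The complexity of the approximate calculation of real numbers by means of schemes and formulas in various rational bases,'' \emph{Discrete Math. Appl.}, vol. 2, no. 3, pp. 259--283, 1992.

\bibitem{Gill}
A. Gill, ``Synthesis of probability transformers,'' \emph{J. Franklin Inst.}, vol. 274, pp. 1--19, 1962.

\bibitem{HH}
T. S. Han and M. Hoshi, ``Interval algorithm for random number generation,'' \emph{IEEE Trans. Inform. Theory}, vol. 43, pp. 599--611, 1997.

\bibitem{KY}
D. Knuth and A. Yao, ``The complexity of nonuniform random number generation,'' in \emph{Algorithms and Complexity: New Directions and Recent Results}, pp. 357--428, 1976.

\bibitem{Lupanov}
O. B. Lupanov, ``A method of circuit synthesis,'' \emph{Izv. VUZ Radiofiz.}, vol. 1, pp. 120--140, 1958.

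\bibitem{Martinet}
J. Martinet, \emph{Perfect Lattices in Euclidean Spaces}, Springer, 2003.

\bibitem{MP}
E. Mossel and Y. Peres, ``New coins from old: computing with unknown bias,'' \emph{Combinatorica}, vol. 25, pp. 707--724, 2005.

\bibitem{NW}
Yu. Nesterenko and M. Waldschmidt, ``On the approximation of the values of exponential function and logarithm by algebraic numbers,'' \emph{Mat. Zapiski}, vol. 2, pp. 23--42, 1996; arXiv:math/0002047.

\bibitem{Neumann}
J. von Neumann, ``Various techniques used in connection with random digits,'' \emph{Nat. Bur. Stand. Appl. Math. Ser.}, vol. 12, pp. 36--38, 1951.

\bibitem{Pisot}
C. Pisot, ``La r\'epartition modulo 1 et les nombres alg\'ebriques,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol. 7, pp. 205--248, 1938.

\bibitem{Qian}
W. Qian, M. D. Riedel, H. Zhou, and J. Bruck, ``Transforming probabilities with combinational logic,'' \emph{IEEE Trans. Comput.-Aided Design Integr. Circuits Syst.}, vol. 30, pp. 1279--1292, 2011.

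\bibitem{Saad}
F. A. Saad, C. E. Freer, M. C. Rinard, and V. K. Mansinghka, ``Optimal approximate sampling from discrete probability distributions,'' arXiv:2001.04555, 2020.

\bibitem{Shannon}
C. E. Shannon, ``The synthesis of two-terminal switching circuits,'' \emph{Bell Syst. Tech. J.}, vol. 28, pp. 59--98, 1949.

\bibitem{WB}
D. Wilhelm and J. Bruck, ``Stochastic switching circuit synthesis,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, pp. 1388--1392, 2008.

\bibitem{ZCB}
H. Zhou, H.-L. Chen, and J. Bruck, ``Synthesis of stochastic flow networks,'' arXiv:1209.0724, 2012.

\bibitem{ZLB}
H. Zhou, P.-L. Loh, and J. Bruck, ``The synthesis and analysis of stochastic switching circuits,'' arXiv:1209.0715, 2012.

\end{thebibliography}
\end{document}
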